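# Consensus and Convergence Rates in Discrete-Time Polar Opinion Dynamics with Heterogeneous Lipschitz Susceptibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time opinion dynamics of Liu, Ye, Anderson, Başar and Nedić, in which an individual's openness to influence is a function of her opinion. Every individual may have her own Lipschitz susceptibility function, with an arbitrary set of zeros. The graphs are directed and repeatedly jointly strongly connected, with self-arcs and weights bounded away from zero. We give a necessary and sufficient condition for consensus, and prove that consensus is approached either exponentially fast or no faster than order $1/t$. In the slow case an explicit integral of the susceptibilities bounds the error. A matching lower bound holds if the limit is approached from one side, or if the relevant susceptibilities vanish like powers. In particular, stubborn neutrals reach a consensus from all initial opinions, including those of mixed sign, and the slow rates for stubborn positives and stubborn neutrals have exact orders $1/t$ and $1/\sqrt t$. For constant weights, we prove that opinions converge even without connectivity. When the constant graph is strongly connected, we also identify the leading term of every opinion in these two slow cases.

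## I. Introduction

In the DeGroot model [1], individuals repeatedly replace their opinions by weighted averages of the opinions they hear. Amelkin, Bullo and Singh [2] introduced a continuous-time variant in which the willingness to move depends on the opinion currently held. On the interval $[-1,1]$ they considered the susceptibility functions $\frac12(1-x)$, $x^2$ and $1-x^2$, which describe *stubborn positives*, *stubborn neutrals* and *stubborn extremists*.

Liu, Ye, Anderson, Başar and Nedić [3] formulated the model in discrete time over time-varying graphs. Their main theorem states that stubborn positives always reach a consensus. Convergence is exponential if nobody starts at $1$. Otherwise the limit is $1$, and no rate is given. For stubborn neutrals they proved consensus when the initial opinions share a strict sign or one of them is zero. They left open the case of mixed signs, where an opinion can jump over the point at which its susceptibility vanishes. They also asked about general functions, mixed populations, and the effect of susceptibility on the convergence rate.

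Later work treats stubborn conformists and extremists [4], and heterogeneous classes of stubborn positives and extremists together with their mixtures [5]. Zhai and Zheng [6] added antagonistic interactions in continuous time. Lee and Su [7] analyzed agreement over switching graphs through an extended LaSalle principle. (Our account of [4], [5], [7] relies on their abstracts, and we claim no novelty for qualitative consensus statements about positives and extremists.) We know of no earlier determination of the convergence rate when a susceptibility vanishes at the consensus value. The usual estimates for products of stochastic matrices degenerate in that case, because the effective weights tend to zero.

We keep the network assumptions of [3] and allow arbitrary, individually chosen Lipschitz functions. The results are as follows.

- Theorem 1 shows that disagreement persists only if two individuals are trapped behind different zeros of their own susceptibility functions. This yields an exact criterion for consensus.
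- Theorem 2 bounds the error of every trajectory that reaches a consensus, and shows that no rate lies strictly between exponential and $1/t$. It determines the slow rate for one-sided convergence and for zeros of power type.
- Theorem 3 proves convergence of every trajectory when the weights are constant.
- Theorem 4 gives exact slow asymptotics for stubborn positives and stubborn neutrals with constant weights on a strongly connected graph.

Theorems 1 and 2, together with Proposition 1, contain all three theorems of [3].

Section II presents the model and the main estimate. Section III proves the theorems, Section IV gives examples, and Section V concludes.

### A. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. A stochastic matrix is nonnegative with unit row sums. The graph of $W=[w_{ij}]$ has an arc $(j,i)$ when $w_{ij}>0$; we then say that agent $i$ listens to agent $j$. For positive quantities, $a\asymp b$ means that $a/b$ is bounded above and away from zero in the limit considered. Constants implicit in $O(\cdot)$ and $\asymp$ may depend on the system and the trajectory.

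## II. The General Model

There are $n\ge2$ agents. Agent $i$ has an initial opinion $x_i(0)\in[-1,1]$ and a susceptibility function $f_i:[-1,1]\to[0,1]$. She updates by

$$
x_i(t+1)=x_i(t)+f_i(x_i(t))\,u_i(t),\qquad u_i(t)=\sum_j w_{ij}(t)\big(x_j(t)-x_i(t)\big). \tag{1}
$$

**Assumption 1.** Each $W(t)=[w_{ij}(t)]$ is stochastic with positive diagonal, and its positive entries are at least a constant $\beta>0$.

**Assumption 2.** For some integer $B\ge 1$, the union of the graphs of any $B$ consecutive matrices $W(t)$ is strongly connected.

**Assumption 3.** Every $f_i$ is Lipschitz with constant $K>0$.

Assumption 2 is equivalent to the repeated joint strong connectivity used in [3].

Agent $i$ is *frozen* at time $t$ if $f_i(x_i(t))=0$; she then never moves again. Let $x_{\max}(t)$ and $x_{\min}(t)$ be the extreme opinions, and let $D(t)$ be their difference. Replacing $x$ by $-x$ and $f_i(s)$ by $f_i(-s)$ gives a mirror image of every statement about the maximum. We use these without further comment.

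**Lemma 1.** Suppose that Assumption 1 holds.

(a) $x_{\max}$ is nonincreasing and $x_{\min}$ is nondecreasing. For every $b\ge x_{\max}(t)$,
$$
b-x_i(t+1)\ge\max\{\beta,\,1-f_i(x_i(t))\}\,\big(b-x_i(t)\big).
$$

Suppose in addition that Assumption 3 holds.

(b) If $KD(t)<1$ and $f_i(x_i(t))>0$, then $f_i$ is positive on the closed segment joining $x_i(t)$ and $x_i(t+1)$.

(c) If $f_i(z)=0$, then $|x_i(t+1)-x_i(t)|\le KD(t)|x_i(t)-z|$.

*Proof:* Put $\lambda=f_i(x_i(t))$. The new opinion is a convex combination of the old ones, and the coefficient of $x_i(t)$ is $1-\lambda+\lambda w_{ii}(t)\ge\max\{\beta,1-\lambda\}$. This proves (a), using only $\lambda\in[0,1]$. The step has length at most $\lambda D(t)$, so $f_i\ge\lambda(1-KD(t))$ along it, which proves (b). For (c), use $\lambda\le K|x_i(t)-z|$. ∎

We can therefore define
$$
M=\lim_{t\to\infty}x_{\max}(t),\qquad m=\lim_{t\to\infty}x_{\min}(t).
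$$
Consensus means $m=M$.

We first record what holds without any regularity. The proof passes to a limiting system, a familiar device also used in [7]. Let $\mathcal Z_i$ be the set of points $z$ such that $f_i$ has infimum $0$ on every neighborhood of $z$. For continuous $f_i$, this is its zero set.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold.

(a) $M=1$ if and only if $x(0)=\mathbf 1$ or some agent is frozen at $1$ at time $0$.

(b) If $m<M$, there are agents $i\ne j$ with $M\in\mathcal Z_i$ and $m\in\mathcal Z_j$.

*Proof:* (a) Sufficiency is clear. If $M=1$, the set of agents with opinion $1$ is always nonempty. By Lemma 1(a) it can only shrink, so it is eventually constant. If the final set is $[n]$, then $x(0)=\mathbf 1$. Otherwise, by Assumption 2, one of its members listens to an agent below $1$ without moving. Her susceptibility at $1$ is therefore zero.

(b) Choose $t_k\to\infty$ such that, for every integer $r\ge0$, the quantities $x(t_k+r)$, $W(t_k+r)$ and $f_i(x_i(t_k+r))$ converge. Call the limits $\bar x(r)$, $\bar W(r)$ and $\bar\lambda_i(r)$. Since positive weights are at least $\beta$, the sequence $\bar W$ satisfies Assumptions 1 and 2. The vector $\bar x$ obeys (1) with these weights and susceptibilities, and always has maximum $M$ and minimum $m$.

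The argument of (a) gives an agent $i$ with $\bar x_i\equiv M$ and $\bar\lambda_i(r)=0$ for some $r$. Thus $M\in\mathcal Z_i$. Similarly, some $j$ has $\bar x_j\equiv m$ and $m\in\mathcal Z_j$. Clearly $i\ne j$. ∎

For continuous functions, it follows that consensus is reached from all initial opinions in a given closed interval if and only if that interval contains no points $y\ne z$ with $f_i(y)=f_j(z)=0$ and $i\ne j$. For necessity, start these two agents at $y$ and $z$.

The next lemma is our main estimate. It bounds the time needed to lower the largest opinion *linearly* in the reciprocal susceptibilities. Define
$$
Q=\beta^{-1}e^{4nB/\beta+2},\qquad \Gamma=(Q/\beta)^B,\qquad \theta=\tfrac12\Gamma^{1-n},\qquad C=2B/\theta .
$$

**Lemma 2.** Suppose that Assumptions 1–3 hold. Let $t_0<t_1$, $b=x_{\max}(t_0)$, $0<h\le\beta/(2K)$ and $\mathcal F\subseteq[n]$. Assume that, for $t_0\le t\le t_1$, we have $x_{\min}(t)\le b-h$, and $x_i(t)\le b-h$ for all $i\notin\mathcal F$. Put
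$$
J=\frac1h\sum_{i\in\mathcal F}\int_{b-h}^{b}\frac{ds}{f_i(s)} .
$$
If $t_1-t_0\ge CJ$, then $x_{\max}(t_1)\le b-\theta h$.

*Proof:* The set $\mathcal F$ contains an agent with opinion $b$ at time $t_0$, so $J\ge1$. Since $J$ is finite, the Lipschitz functions $f_i$, $i\in\mathcal F$, have no zero in $[b-h,b]$.

Suppose that the conclusion fails, so that $x_{\max}(t)>b-\theta h$ throughout $[t_0,t_1]$. Set
$$
d_i(t)=b+\theta h-x_i(t)\ge\theta h,\qquad g_i(s)=f_i(b+\theta h-s),
$$
and, for $i\in\mathcal F$,
$$
H_i(t)=\int_{\theta h}^{\min\{d_i(t),h\}}\frac{ds}{s\,g_i(s)} .
$$
The sum $H=\sum_{i\in\mathcal F}H_i$ lies in $[0,J/\theta]$. When considering a single update, we write $d=d_i(t)$, $d'=d_i(t+1)$ and $\lambda=g_i(d)$.

*Step 1: an update lowers $H_i$ by at most $2/\beta$.* A decrease requires $d'<\min\{d,h\}$, and hence $\lambda>0$. By Lemma 1(a), $d'\ge\beta d$ and $d-d'\le\lambda d$. In particular $Kd\le Kh/\beta\le\frac12$. On $[d',d]$ we thus have $s\ge\beta d$ and $g_i(s)\ge\lambda-K\lambda d\ge\lambda/2$. The decrease is at most
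$$
\frac{\lambda d}{\beta d\cdot\lambda/2}=\frac2\beta .
$$

*Step 2: a steep arc produces a large gain.* Call an arc $(j,i)$ present at time $t$ *steep* if $Qd_i(t)\le\min\{d_j(t),h\}$. In that case $i\in\mathcal F$ and $\lambda>0$. With $A=\beta Q-1$,
$$
d'=d+\lambda\Big(\sum_k w_{ik}(t)d_k(t)-d\Big)\ge(1+\lambda A)d .
$$
Also $(1+\lambda A)d\le\beta Qd\le h$. On $[d,(1+\lambda A)d]$ we have $g_i\le\lambda(1+Kh)\le2\lambda$. By concavity of the logarithm, $H_i$ increases by at least
$$
\frac{\log(1+\lambda A)}{2\lambda}\ge\frac{\log(1+A)}2=\frac{2nB}{\beta}+1 .
$$

*Step 3: every window $t,\dots,t+B-1$ with $t_0\le t\le t_1-B$ contains a steep arc.* One of the numbers $d_i(t)$ is below $2\theta h$, and another exceeds $h=2\theta h\Gamma^{n-1}$. Hence one of the $n-1$ open intervals
$$
(2\theta h\Gamma^k,\;2\theta h\Gamma^{k+1}),\qquad 0\le k\le n-2,
$$
contains none of them. Write it as $(\ell,\Gamma\ell)$. By Assumption 2, an arc $(j,i)$ with $d_i(t)\le\ell$ and $d_j(t)\ge\Gamma\ell$ is present at some time $t+r$ with $0\le r<B$.

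Suppose that the window has no steep arc. Then, as long as $Qd_i\le h$, an update multiplies $d_i$ by at most $Q$. Since $Q^B\ell\le\Gamma\ell\le h$, induction gives $d_i(t+r)\le Q^{B-1}\ell$. On the other hand, Lemma 1(a) gives $d_j(t+r)\ge\beta^B\Gamma\ell=Q^B\ell$. So $(j,i)$ is steep at time $t+r$, a contradiction.

By the three steps, $H$ gains at least $1$ over each window. There are at least $\lfloor2J/\theta\rfloor>J/\theta$ consecutive disjoint windows, which contradicts $0\le H\le J/\theta$. ∎

**Remark 1.** Looking for an arc across a gap in the sorted opinions is a standard idea [8], and $H$ is related to the logarithmic Lyapunov functions of population dynamics [9]. The linear bound, however, relies on susceptibility being a function of the opinion. It fails for susceptibilities that vary freely in $[\delta,1]$.

To see this, start from $(0,1,1)$, keep agent 1 frozen, and repeat three updates with weights $\frac12$:

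1. Agent 2 listens to agent 1 with susceptibility $\delta$.
2. Agent 3 listens to agent 2 with susceptibility $\delta$.
3. Agent 2 listens to agent 3 with susceptibility $1$.

Then $0\le x_3-x_2\le\delta$ at all times, so the maximum falls by at most $\delta^2/2$ per cycle. □

## III. Susceptibility Functions

### A. Arbitrary Lipschitz Functions

*Motivation.* Different individuals may be attached to different positions, to several positions, and with different strengths. We show that the locations of the zeros govern whether agreement occurs, while the behavior of the functions near the limit governs its speed.

*Analysis.* Define the *cell* $I_i(t)$ of agent $i$ as follows. If she is frozen, $I_i(t)=\{x_i(t)\}$. Otherwise $I_i(t)$ is the closure of the connected component of $\{f_i>0\}$ that contains $x_i(t)$.

**Theorem 1.** Suppose that Assumptions 1–3 hold.

(a) If $m<M$, there are agents $i\ne j$ such that $f_i(M)=f_j(m)=0$ and, for all large $t$, $x_i(t)\ge M$ and $x_j(t)\le m$. In particular, $x_i(t)\to M$ and $x_j(t)\to m$.

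(b) Consensus is reached if and only if $\bigcap_i I_i(t)\ne\emptyset$ for all large $t$.

(c) If $KD(0)<1$, or if no $f_i$ vanishes in $(-1,1)$, then consensus is reached if and only if $\bigcap_i I_i(0)\ne\emptyset$.

*Proof:* (a) Let $\mathcal Z=\{i:f_i(M)=0\}$. Choose $\delta>0$ and $0<\rho\le M-m$ such that $f_i\ge\delta$ within distance $\rho$ of $M$ for all $i\notin\mathcal Z$. Put $N=\lceil Cn/\delta\rceil$. Keeping $\delta$ fixed, decrease $\rho$ until
$$
q:=1-3K\rho/\beta>0,\qquad q^N>1-\theta .
$$
We consider only times at which $\varepsilon(t):=x_{\max}(t)-M\le\rho$.

Let $i\in\mathcal Z$ have $y:=M-x_i(t)>0$, and put $y'=M-x_i(t+1)$. If $y\ge2\rho/\beta$, Lemma 1(a) gives $y'\ge\beta y-\rho\ge\rho$. Otherwise $y'\ge y-Ky(y+\rho)\ge qy$. In both cases,
$$
\min\{y',\rho\}\ge q\min\{y,\rho\}. \tag{2}
$$
So a member of $\mathcal Z$ who is below $M$ stays below $M$.

Suppose that no member of $\mathcal Z$ is at or above $M$ at all large times. Then all its members are below $M$ from some time $\tau$ on. For $t\ge\tau$, let $\eta(t)>0$ be the minimum of $\rho$ and the numbers $M-x_i(t)$, $i\in\mathcal Z$. By (2), $\eta(t+1)\ge q\eta(t)$.

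Apply Lemma 2 on $[t,t+N]$ with $\mathcal F=[n]\setminus\mathcal Z$ and $h=\varepsilon(t)+\eta(t)/2$. Here $h\le3\rho/2<\beta/(2K)$, $b-h=M-\eta(t)/2\ge m$, and $J\le n/\delta$. The members of $\mathcal Z$ stay below $b-h$ because $q^N>\frac12$. The lemma gives
$$
0\le\varepsilon(t+N)\le(1-\theta)\varepsilon(t)-\tfrac\theta2\eta(t).
$$
Consequently, for every $k\ge0$,
$$
q^{Nk}\eta(\tau)\le\eta(\tau+kN)\le\tfrac2\theta\,\varepsilon(\tau+kN)\le\tfrac2\theta(1-\theta)^k\varepsilon(\tau).
$$
This contradicts $q^N>1-\theta$. Hence the agent $i$ exists, and the mirror argument gives $j$. They are distinct because $m<M$.

(b) If consensus is reached, then eventually $KD(t)<1$. By Lemma 1(b) the cells no longer change, and being closed, they all contain the limit. If $m<M$, the agents in (a) eventually satisfy $I_i(t)\subseteq[M,1]$ and $I_j(t)\subseteq[-1,m]$.

(c) Under either hypothesis the cells never change. In the first case this follows from Lemma 1(b). In the second, Lemma 1(a) shows that an agent cannot arrive at an endpoint of $[-1,1]$ from elsewhere, so nobody becomes newly frozen. Now apply (b). ∎

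Next suppose that $x(t)\to c\mathbf 1$. The error
$$
R(t)=\max_i|x_i(t)-c|
$$
is nonincreasing, and $R(t)\le D(t)\le2R(t)$. Call agent $i$ *fast* if $f_i(c)>0$, and *slow* if $f_i(c)=0$ but she is never frozen. Every other agent is eventually frozen at $c$. Let $\mu$ be the smallest value $f_i(c)$ among fast agents, with $\mu=1$ if there are none.

By Lemma 1(b), a slow agent eventually remains in one component of $\{f_i>0\}$, which has $c$ as an endpoint. Thus $x_i(t)-c$ has an eventual sign $\sigma_i\in\{-1,1\}$. For a small $r_0>0$, the function $\phi_i(s)=f_i(c+\sigma_is)$ satisfies $0<\phi_i(s)\le Ks$ on $(0,r_0]$. Define
$$
\Phi_i(r)=\int_r^{r_0}\frac{ds}{s\,\phi_i(s)},\qquad \Phi(r)=\sum_{i\text{ slow}}\Phi_i(r).
$$
If a slow agent exists, $\Phi$ is a decreasing bijection from $(0,r_0]$ onto $[0,\infty)$.

**Theorem 2.** Suppose that Assumptions 1–3 hold and $x(t)\to c\mathbf 1$. There is $\kappa>0$, depending only on $n$, $\beta$ and $B$, with the following properties.

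(a) If no agent is slow, then $R(t)=O(e^{-\kappa\mu t})$.

In (b)–(d), assume that some agent is slow.

(b) $\liminf_{t\to\infty}tR(t)>0$, and $R(t)\le2\Phi^{-1}(\kappa t)$ for all large $t$.

(c) Suppose that eventually all opinions are at most $c$, or eventually all are at least $c$. Then, for large $t$, every slow agent satisfies $\Phi_i(|x_i(t)-c|)\le2t$, and
$$
\Phi^{-1}(2nt)\le R(t)\le2\Phi^{-1}(\kappa t). \tag{3}
$$

(d) Suppose that $\phi_i(s)\asymp s^{p_i}$ as $s\downarrow0$ for each slow agent, and let $p=\max_i p_i\ge1$. Then $R(t)\asymp t^{-1/p}$. If $p>1$, every slow agent with $p_i=p$ satisfies $|x_i(t)-c|\asymp t^{-1/p}$.

*Proof:* Put $\gamma=1-\theta/4$ and $\Psi(r)=\Phi(r/2)-\Phi(r)$. We claim that, for all small $r>0$ and all large $t$,
$$
R(t)\le r\ \text{ and }\ t'-t\ge4C\Psi(r)+2Cn/\mu\quad\Longrightarrow\quad R(t')\le\gamma r. \tag{4}
$$
We also claim that the term $4C\Psi(r)$ can be omitted if all slow agents stay within $r/2$ of $c$ during $[t,t']$.

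Take $r$ so small that $Kr\le\min\{\mu/2,2\beta\}$. Take $t$ so large that all freezing has occurred and the slow agents have their final signs. By symmetry it suffices to bound $x_{\max}(t')$. There is nothing to prove if $b=x_{\max}(t)\le c+3r/4$.

Otherwise, apply Lemma 2 with $h=r/4$, letting $\mathcal F$ consist of the fast agents and the slow agents with $\sigma_i=1$. We have $[b-h,b]\subseteq[c+r/2,c+r]$ and $x_{\min}\le c$. Fast agents have susceptibility at least $\mu/2$ on this interval, so $J\le4\Psi(r)+2n/\mu$. The lemma yields $x_{\max}(t')\le c+\gamma r$. Slow agents who stay within $r/2$ of $c$ can be left out of $\mathcal F$. This proves both claims.

*Upper bounds.* We may decrease $r_0$, since this changes $\Phi$ by an additive constant that the estimates below absorb. Choose a large $t_0$ with $R(t_0)\le r_0$, and set
$$
r_k=\gamma^kr_0,\qquad t_{k+1}=t_k+\lceil4C\Psi(r_k)+2Cn/\mu\rceil .
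$$
By (4), $R(t_k)\le r_k$. If there are no slow agents, then $t_{k+1}-t_k\le3Cn/\mu$. This proves (a) for any $\kappa\le\log(1/\gamma)/(3Cn)$.

If there is a slow agent, then $\Psi(r)\ge1/(Kr)$. For small $r_0$ we therefore have $t_{k+1}-t_k\le5C\Psi(r_k)$. No point lies in more than $\nu=1+\log2/\log(1/\gamma)$ of the intervals $[r_k/2,r_k]$. Hence, for $t_k\le t<t_{k+1}$,
$$
t-t_0\le5C\sum_{l=0}^k\Psi(r_l)\le5C\nu\,\Phi(r_k/2)\le5C\nu\,\Phi(R(t)/2).
$$
This gives the upper bound in (b) for any $\kappa\le1/(6C\nu)$.

*Lower bound in (b).* Let $\zeta(t)>0$ be the largest value of $|x_i(t)-c|$ among slow agents. By Lemma 1(c),
$$
|\zeta(t+1)-\zeta(t)|\le2KR(t)\zeta(t). \tag{5}
$$
Put $N=\lceil2Cn/\mu\rceil$. For large $t$, (5) gives $\gamma\zeta(t)\le\zeta(t+k)\le2\zeta(t)$ for $0\le k\le N$. If $R(t)\ge4\zeta(t)$, the second claim with $r=R(t)$ gives $R(t+N)\le\gamma R(t)$. If $R(t)<4\zeta(t)$, we use only $R(t+N)\le R(t)$. In either case,
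$$
\frac{R(t+N)}{\zeta(t+N)}\le\max\Big\{\frac{R(t)}{\zeta(t)},\frac4\gamma\Big\}.
$$
Thus $R=O(\zeta)$, and (5) becomes $\zeta(t+1)\ge\zeta(t)-O(\zeta(t)^2)$. Since $\zeta\to0$, the increments of $1/\zeta$ are bounded above. Therefore $1/R(t)\le1/\zeta(t)=O(t)$.

*Part (c).* For a slow agent, put $y=|x_i(t)-c|$, $y'=|x_i(t+1)-c|$ and $\lambda=\phi_i(y)\le Ky$. Lemma 1(a) with $b=c$, or its mirror image, gives $y'\ge(1-\lambda)y$. On $[(1-\lambda)y,y]$ we have $\phi_i\ge\lambda(1-Ky)$. Hence
$$
\Phi_i(y')-\Phi_i(y)\le\frac{\lambda y}{(1-\lambda)y\cdot\lambda(1-Ky)}=1+o(1).
$$
Summing over time gives the bound for $\Phi_i$. Summing over the slow agents then gives $\Phi(R(t))\le2nt$.

*Part (d).* Since $\Phi(r)=O(r^{-p})$, part (b) gives $R(t)=O(t^{-1/p})$. For $p=1$ it gives the lower bound as well. Let $p>1$ and $p_i=p$, and define $y,y'$ as above. Then
$$
|y'-y|\le2\phi_i(y)R(t)=O(y^pt^{-1/p}),
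$$
and in particular $y'/y\to1$. By the mean value theorem, the increments of $y^{1-p}$ are $O(t^{-1/p})$. Thus $y^{1-p}=O(t^{1-1/p})$, that is, $1/y=O(t^{1/p})$. ∎

### B. Stubborn Positives

*Motivation.* By [3], one agent holding the opinion $1$ eventually converts a network of stubborn positives. We can now say how long the conversion takes, even if the agents resist change in different ways.

*Analysis.*

**Corollary 1.** Suppose that Assumptions 1–3 hold and that $1$ is the only zero of every $f_i$. Then a consensus is always reached. Its value $c$ equals $1$ if and only if some agent starts at $1$, and equals $-1$ if and only if all agents start at $-1$.

If $c<1$, then $R(t)=O(\exp(-\kappa t\min_if_i(c)))$. If $c=1$ and $x(0)\ne\mathbf 1$, the slow agents are exactly those starting below $1$, and (3) holds. In this last case, if $f_i(x)=\frac12(1-x)$ for all $i$, then
$$
1-x_i(t)\asymp1/t\quad\text{whenever }x_i(0)<1 .
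$$

*Proof:* All cells contain $1$, so Theorem 1 gives consensus. Proposition 1(a) and its mirror image characterize $c=\pm1$. By Lemma 1(a), an agent starting below $1$ is never frozen. The rates follow from Theorem 2(a),(c), where $\Phi_i(r)=2/r-2/r_0$ in the last case. ∎

### C. Stubborn Neutrals

*Motivation.* Example 1 of [3] shows that initial opinions of mixed sign can lead to a nonzero consensus, unlike in continuous time. The next result describes every possible outcome.

*Analysis.*

**Corollary 2.** Suppose that Assumptions 1 and 2 hold and $f_i(x)=x^2$ for all $i$. Then every trajectory reaches a consensus at some value $c$, and exactly one of the following occurs.

(i) At some time all opinions are positive, or all are negative. Then $c\ne0$ and $R(t)=O(e^{-\kappa c^2t})$.

(ii) The sign vector of $x(t)$ is eventually a constant $\sigma\in\{-1,0,1\}^n\setminus\{\pm\mathbf 1\}$. Then $c=0$, and $|x_i(t)|\asymp t^{-1/2}$ whenever $\sigma_i\ne0$.

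If $\max_i|x_i(0)|\le1/\sqrt2$, no sign ever changes, so the initial signs decide between (i) and (ii).

*Proof:* All cells contain $0$, so Theorem 1 gives consensus. In case (i), Lemma 1(a) gives $c\ne0$, and all agents are fast. If (i) fails, then $x_{\min}(t)\le0\le x_{\max}(t)$ for all $t$, so $c=0$. Every agent is then slow or eventually frozen, and Theorem 2(d) applies to the slow agents with $p=2$.

Finally, $x_i(t+1)=x_i(t)(1+x_i(t)u_i(t))$. Under the stated bound on $x(0)$, we have $|x_i(t)u_i(t)|\le1-\beta<1$ at all times. ∎

**Remark 2.** Under Assumptions 1 and 2, any mixture of stubborn positives, neutrals and extremists reaches a consensus if nobody is initially frozen at $\pm1$. Otherwise Proposition 1 would give two different zeros in $(-1,1)$, whereas $0$ is the only one available. □

### D. Constant Influence Weights

*Motivation.* When consensus fails, switching can sustain oscillations (Example 3). We show that Lipschitz susceptibility alone cannot. Constant weights also allow the orders of magnitude in Corollaries 1 and 2 to be sharpened to exact limits.

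*Analysis.* The next proof combines Theorem 1 with a weighted maximum norm, as in the theory of asynchronous iterations [10].

**Theorem 3.** Suppose that Assumptions 1 and 3 hold and $W(t)=W$ is constant. Then $x(t)$ converges for every initial condition. No connectivity is required.

*Proof:* A strongly connected component with no entering arc evolves on its own. It contains an agent whose opinion converges: this is trivial for a single agent or under consensus, and otherwise follows from Theorem 1(a). Hence every agent is reachable from an agent whose opinion converges.

Suppose that the set $\mathcal U$ of agents whose opinions do not converge is nonempty. By the reachability just shown, the principal submatrix $W_{\mathcal U}$ has spectral radius less than $1$. Put $v=(I-W_{\mathcal U})^{-1}\mathbf 1$. Then, entrywise, $v\ge\mathbf 1$ and $W_{\mathcal U}v\le\alpha v$, where $\alpha=1-1/\max_iv_i<1$.

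Let $\bar x_j=\lim_t x_j(t)$ for $j\notin\mathcal U$, and extend $\bar x$ uniquely by requiring $\bar x_i=(W\bar x)_i$ for $i\in\mathcal U$. For $i\in\mathcal U$, put
$$
e_i(t)=\frac{x_i(t)-\bar x_i}{v_i},\qquad a_i(t)=\frac{(Wx(t))_i-\bar x_i}{v_i}.
$$
By (1), $e_i(t+1)$ lies between $e_i(t)$ and $a_i(t)$. Moreover,
$$
|a_i(t)|\le\alpha\max_{j\in\mathcal U}|e_j(t)|+o(1).
$$

Choose $i\in\mathcal U$ maximizing $E=\limsup_t|e_i(t)|$. Then $E>0$. Fix $E'\in(\alpha E,E)$, so that $|a_i(t)|\le E'$ for large $t$. If $e_i$ entered $[-E',E']$ at such a time, it would stay there, contrary to the definition of $E$. So $e_i$ remains on one side of this interval and moves monotonically toward it. It therefore converges, contradicting $i\in\mathcal U$. ∎

**Theorem 4.** Suppose that Assumption 1 holds and $W(t)=W$ is constant with a strongly connected graph. Let $L=I-W$.

(a) Let $f_i(x)=\frac12(1-x)$ for all $i$, and let $\mathcal A=\{i:x_i(0)=1\}$ be nonempty. Then
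$$
t\,(\mathbf 1-x(t))\to v,
$$
where $v_i$ is twice the expected time for the Markov chain with transition matrix $W$, started at $i$, to reach $\mathcal A$.

(b) Let $f_i(x)=x^2$ for all $i$. For each $\sigma\in\{-1,0,1\}^n\setminus\{\pm\mathbf 1\}$ there is exactly one vector $v$ with sign vector $\sigma$ such that
$$
2v_i(Lv)_i=1\quad\text{whenever }\sigma_i\ne0. \tag{6}
$$
In case (ii) of Corollary 2, $\sqrt t\,x(t)\to v$. Each of these $3^n-2$ vectors is the limit for some initial condition.

*Proof:* Let $\pi$ be the stationary distribution of $W$, which has positive entries. Then
$$
\mathcal E(z):=\sum_i\pi_iz_i(Lz)_i=\tfrac12\sum_{i,j}\pi_iw_{ij}(z_i-z_j)^2\ge0 .
$$
By strong connectivity, there is $a>0$ such that
$$
\mathcal E(z)\ge a\|z\|^2\quad\text{whenever }\min_iz_i\le0\le\max_iz_i. \tag{7}
$$

*Existence.* In (a), the hitting-time equations give $v_i=0$ on $\mathcal A$, and $v_i>0$ and $(Lv)_i=2$ off $\mathcal A$.

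In (b), define a continuous map $T:\mathbb R^n\to\mathbb R^n$ by $T_i=0$ if $\sigma_i=0$, and otherwise by
$$
T_i(z)=\tfrac12\Big((Wz)_i+\sigma_i\sqrt{(Wz)_i^2+2}\Big).
$$
The vector $T(z)$ has sign vector $\sigma$, and $T_i(z)-1/(2T_i(z))=(Wz)_i$ when $\sigma_i\ne0$. If $z=sT(z)$ with $0<s\le1$, then for such $i$,
$$
z_i(Lz)_i=(1-1/s)z_i^2+s/2\le\tfrac12 .
$$
By (7), these vectors $z$ form a bounded set. Schaefer's theorem [11] states that a continuous map $T$ of $\mathbb R^n$ into itself has a fixed point if the solutions of $z=sT(z)$, $0\le s\le1$, form a bounded set. The fixed point solves (6).

*Uniqueness.* From here on we treat the two cases together:

- In (a), set $p=1$, $\varphi(s)=s/2$ and $z(t)=t(\mathbf 1-x(t))$.
- In (b), set $p=2$, $\varphi(s)=s^2$ and $z(t)=\sqrt t\,x(t)$.

Let $\mathcal S=\{i:v_i\ne0\}$, which we may assume is nonempty. For $z$ with the same sign vector as $v$, and $i\in\mathcal S$, define
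$$
G_i(z)=(Lz)_i-\frac{z_i}{p\,\varphi(z_i)},\qquad \Delta(z)=\sum_{i\in\mathcal S}\pi_i(z_i-v_i)G_i(z).
$$
Since $G_i(v)=0$, we have $\Delta(z)=\mathcal E(z-v)$ in (a), and
$$
\Delta(z)=\mathcal E(z-v)+\sum_{i\in\mathcal S}\frac{\pi_i(z_i-v_i)^2}{2z_iv_i}
$$
in (b). The latter is positive for $z\ne v$, which proves uniqueness in (6).

*Convergence.* By Corollaries 1 and 2, there is a compact box containing $v$ and all $z(t)$ with large $t$, in which the coordinates outside $\mathcal S$ vanish and those in $\mathcal S$ are bounded away from zero. On this box $\Delta(z)\ge a'\|z-v\|^2$ for some $a'>0$. This follows from (7) in (a), because $z-v$ vanishes on $\mathcal A$, and from the last display in (b).

For $i\in\mathcal S$, (1) becomes
$$
z_i(t+1)=\Big(1+\frac1t\Big)^{1/p}\Big(z_i-\frac{\varphi(z_i)(Lz)_i}{t}\Big)=z_i-\frac{\varphi(z_i)G_i(z)}t+O(t^{-2}),
$$
where $z=z(t)$. We use a Lyapunov function of Volterra type (compare [6], [9]):
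$$
V(z)=\sum_{i\in\mathcal S}\pi_i\int_{v_i}^{z_i}\frac{s-v_i}{\varphi(s)}\,ds .
$$
On the box, $V$ is smooth and lies between two positive multiples of $\|z-v\|^2$. Taylor's formula gives, for some $a''>0$,
$$
V(z(t+1))=V(z(t))-\frac{\Delta(z(t))}t+O(t^{-2})\le\Big(1-\frac{a''}t\Big)V(z(t))+O(t^{-2}).
$$
Hence $V(z(t))$ converges and $\sum_tV(z(t))/t<\infty$. The limit is therefore zero, and $z(t)\to v$.

Finally, by Corollary 2, the initial condition $x(0)=\sigma/2$ keeps the sign vector $\sigma$ forever. So every vector in (b) occurs. ∎

## IV. Examples

**Example 1.** Take four stubborn neutrals with all weights equal to $\frac14$, and let $x(0)=s(1,-1,-1,-1)^\top$. For $s=1$ this is Example 1 of [3], where the agents agree on $-\frac12$ after one step. For every $0<s\le1/\sqrt2$ the signs persist instead, and solving (6) gives
$$
\sqrt{6t}\;x(t)\to(1,-3,-3,-3)^\top .
$$
The leading term does not depend on $s$. □

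**Example 2.** Let $f_i(x)=e^{-1/(1-x)}$ with $f_i(1)=0$, and let some but not all agents start at $1$. Then $r\log\Phi(r)\to1$ as $r\downarrow0$. By (3), $R(t)\asymp1/\log t$ for every sequence of weights satisfying Assumptions 1 and 2. □

**Example 3.** Let $f_1(x)=f_2(x)=1-x^2$, $f_3\equiv1$ and $x(0)=(1,-1,-\frac13)^\top$. Every agent gives weight $\frac12$ to herself. Agents 1 and 2 give the other half to agent 3, who gives it to agent 1 at even times and to agent 2 at odd times. Assumptions 1–3 hold, yet $x_3(t)$ alternates between $-\frac13$ and $\frac13$. Thus Theorem 3 does not extend to time-varying weights. □

## V. Conclusions

For heterogeneous Lipschitz susceptibilities on repeatedly jointly strongly connected networks, we have characterized consensus and bounded the error on every trajectory that reaches it. The slow rate is determined for one-sided convergence and for zeros of power type. With constant weights all trajectories converge, and on strongly connected graphs the slow trajectories of stubborn positives and neutrals have explicit leading terms.

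Several questions remain. We have not optimized the dependence of $\kappa$ on $n$, $\beta$ and $B$. We have not determined the exact rate for two-sided convergence to a zero that is not of power type. It would also be interesting to know whether continuity of the susceptibility functions suffices in Theorem 3.
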